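# The period needed to replace randomization in POMDPs: a sharp limit on the advantage of regularized Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agent-state-based Q-learning for POMDPs has been strengthened in two ways: regularization yields a stochastic policy, and periodic Q-tables yield a time-varying one. We determine how long a period is needed to replace the randomization. Suppose that the environment and the agent have $n$ joint states, and that a stationary policy has no nonzero action probability below $\eta$. At any fixed accuracy, some deterministic policy of period $\eta^{-\lfloor (n-1)/2\rfloor-o(1)}$ performs as well, as $\eta\to0$. The bound is uniform in the discount factor and the transition probabilities. The exponent is exact: we construct a POMDP in which regularized Q-learning yields a nearly optimal policy, while every deterministic policy with a substantially shorter period earns almost nothing. Without knowledge of the model, roughly the square of this period is necessary and sufficient.

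## I. Introduction

A reinforcement learning agent in a partially observable Markov decision process (POMDP) usually acts on an agent state, which is a recursively updated summary of its past. The agent state need not be Markov, so stationary deterministic policies can be far from the best use of it. Both randomization and time variation can help [3], [4].

Each remedy has its own version of Q-learning. Periodic agent-state-based Q-learning (PASQL) returns a deterministic periodic policy [2]. Regularized agent-state-based Q-learning (RASQL) returns a stationary stochastic policy. Sinha, Geist and Mahajan [1] identify the limit of RASQL and argue in their Remark 1 that its stochasticity is an advantage over unregularized Q-learning. That comparison is with deterministic policies of period one. We ask up to what period the advantage can persist.

Existing results leave this open. Deterministic time-varying policies are as good as stochastic ones [3]. Truncating and repeating such a policy shows that period $\lceil\ln(1/\varepsilon)/(1-\gamma)\rceil$ loses at most $\varepsilon$, but this bound diverges as the discount factor $\gamma$ tends to one. For long-run average rewards, deterministic finite-memory policies are nearly optimal [6], but the memory they need has no computable bound, because the value cannot be approximated [7]. The closest lower bound we know is due to Hellman and Cover [5], who show that randomization can save an arbitrary amount of memory in hypothesis testing. Controller architectures with a common memory budget are compared in [8].

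Regularized policies have a property that these results do not use: their action probabilities are bounded below by some $\eta$. We show that the required period is then bounded in terms of $\eta$, the number of states and the accuracy alone, and we find its exact exponent in $\eta$.

The proof uses several known ideas. Spanning-tree formulas give estimates that are uniform in small transition probabilities and in the discount factor [9]–[11]. Restricting a chain to its slow states is standard in metastability [9], [12]. Weighting random samples by a determinant is used in [13] to remove the bias of matrix inversion. The main new step is to show that, at the right time scale, each spanning tree contains at most one heavy-tailed factor.

*Notation:* Distributions are row vectors, and inequalities between vectors or matrices are entrywise. $M_{\mathsf{UV}}$ is a submatrix and $M_{\mathsf U}=M_{\mathsf{UU}}$. Empty products and determinants equal one. $\|\cdot\|_k$ is the $L^k$ norm of a random variable. Time starts at $0$. Throughout, $n\ge3$, $\eta\in(0,1/2]$, and
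$$m:=\lfloor (n-1)/2\rfloor .$$

## II. Background

### A. Spanning trees

For a nonnegative matrix $M$ on a finite set $\mathsf X$, define
$$W_s(M)=\sum_T\prod_{x\ne s}M(x,T(x)),\qquad D(M)=\sum_sW_s(M).$$
Here $T$ ranges over the spanning trees directed toward $s$, and $T(x)$ is the successor of $x$. The next lemma collects the Markov chain tree theorem, Cramer's rule and the Schur complement formula.

**Lemma 1** (Based on [9], [14]). Let $P$ be a stochastic matrix.

1. $W_s(P)=\det(I-P)_{\mathsf X\setminus\{s\}}$, and the vector $(W_s(P))_s$ is $P$-invariant. Moreover, $D(P)=\prod(1-\lambda)$, the product being over the eigenvalues of $P$ with one copy of $1$ removed. It is positive if the stationary distribution is unique.

2. Suppose the chain leaves $\mathsf V$ almost surely. Put $\mathsf R=\mathsf X\setminus\mathsf V$ and $G=(I-P_{\mathsf V})^{-1}$. Then
$$1/G(x,x)=\det(I-P)_{\mathsf V}\big/\det(I-P)_{\mathsf V\setminus\{x\}}$$
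is the probability, from $x$, of leaving $\mathsf V$ before returning to $x$. The *trace* of $P$ on $\mathsf R$, defined as $p=P_{\mathsf R}+P_{\mathsf{RV}}GP_{\mathsf{VR}}$, satisfies
$$W_s(P)=\det(I-P)_{\mathsf V}\,W_s(p)\le W_s(p),\qquad s\in\mathsf R.$$

### B. Capacities

Let $P$ be irreducible with stationary distribution $\nu$. Define the flow $\Phi(x,y)=\nu(x)P(x,y)$ and the capacity
$$c(x,y)=\nu(x)\,\mathbb P_x(\text{hit } y \text{ before returning to } x),\qquad c(x,x)=\infty.$$
Then $1/c(x,y)$ is the mean time of a round trip between $x$ and $y$ [14, Ch. 2]. Hence $1/c$ is a metric, and
$$\Phi(x,y)\le c(x,y)\le\Phi(\mathsf U,\mathsf X\setminus\mathsf U)\quad\text{for } x\in\mathsf U,\ y\notin\mathsf U. \tag{1}$$

**Lemma 2.**

1. If $g\ge0$ and $(I-P)h=g-\nu g$, then $|h(x)-h(y)|\le \nu g/c(x,y)$.
2. Let $p$ be the trace of $P$ on $\mathsf R$, let $s\in\mathsf R$, and let $\mathcal T$ be an undirected spanning tree on $\mathsf R$. Then
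$$\prod_{\{i,j\}\in\mathcal T}c(i,j)\le W_s(p)\prod_{i\in\mathsf R\setminus\{s\}}\nu(i).$$

*Proof.* Let $\tau_y$ be the hitting time of $y$. Then $h(x)-h(y)=\mathbb E_x\sum_{t<\tau_y}(g(X_t)-\nu g)\ge-\nu g\,\mathbb E_x\tau_y$. Exchanging $x$ and $y$ gives part 1.

For part 2, list $\mathsf R$ starting from $s$ so that each later vertex has an earlier neighbor in $\mathcal T$. By Lemma 1, $W_s(p)$ is the product over $i\neq s$ of the probability of hitting an earlier vertex before returning to $i$. Each factor is at least the probability of hitting that neighbor before returning. ∎

## III. System model and regularized Q-learning

### A. Model for POMDPs

We use the model of [1]. The states $S_t$, actions $A_t$, observations $Y_t$ and agent states $Z_t$ take values in finite sets, and $Z_{t+1}=\phi(Z_t,Y_{t+1},A_t)$. The *joint state* is $X_t=(S_t,Z_t)$, with initial law $\rho$. Rewards lie in $[0,1]$ and $\gamma\in(0,1)$. The normalized performance of a policy $\sigma$ is
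$$J(\sigma)=(1-\gamma)\,\mathbb E^\sigma\sum_{t\ge0}\gamma^tr(S_t,A_t)\in[0,1].$$

A *deterministic policy of period $L$* consists of decision rules $d_0,\dots,d_{L-1}:\mathsf Z\to\mathsf A$ and plays $A_t=d_{t\bmod L}(Z_t)$. A stationary policy $\pi$ is *$\eta$-soft* if every nonzero $\pi(a\mid z)$ is at least $\eta$.

### B. The policy learned by RASQL

Fix a behavior policy $\mu$. Let $r_\mu$ and $P_\mu$ be the reward and the agent-state kernel averaged over the limiting conditional law of $S_t$ given $Z_t$. With entropy regularization at inverse temperature $\beta$, the limit identified in [1] solves
$$Q_\mu(z,a)=r_\mu(z,a)+\frac\gamma\beta\sum_{z'}P_\mu(z'\mid z,a)\ln\sum_{a'}e^{\beta Q_\mu(z',a')}. \tag{2}$$
The learned policy is $\pi_\mu(a\mid z)\propto e^{\beta Q_\mu(z,a)}$. If $\Delta$ is the largest gap $Q_\mu(z,a)-Q_\mu(z,a')$, then $\pi_\mu$ is $(e^{-\beta\Delta}/|\mathsf A|)$-soft. We use only the fixed point (2), and no property of the iteration.

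**Definition 1.** The *critical period* $L^\star(n,\eta,\varepsilon)$ is the least $L$ with the following property. For every POMDP and agent state with at most $n$ joint states, every $\gamma$, and every $\eta$-soft $\pi$, some deterministic policy $\sigma$ of period at most $L$ has $J(\sigma)\ge J(\pi)-\varepsilon$.

## IV. Main result

**Theorem 1.** For every $\delta>0$ there is a constant $C(n,\delta)$ such that, for all $\eta$ and all $\varepsilon\in(0,1)$,
$$L^\star(n,\eta,\varepsilon)\le C(n,\delta)\,\varepsilon^{-(n+2)}\,\eta^{-m-\delta}.$$

*Proof.* See Appendix C. ∎

**Theorem 2.** Let $\Delta\in(0,1)$, $\beta>0$ and $\eta=1/(1+e^{\beta\Delta})$. There is a POMDP with $2m+1$ states, two actions, one observation and one agent state in which the following hold.

1. For every behavior policy of full support, $Q_\mu$ has action gap $\Delta$, the policy $\pi_\mu$ is $\eta$-soft, and $J(\pi_\mu)\ge1-4\Delta$.
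2. Every deterministic policy $\sigma$ of period at most $L$ has
$$J(\sigma)\le\Delta+(L+m)\eta^m/\Delta .$$
The same bound holds for every deterministic controller with at most $L$ memory states.

*Proof.* See Section VI. ∎

Choosing $6\Delta<1-\varepsilon$ in Theorem 2 gives $L^\star(n,\eta,\varepsilon)>\Delta^2\eta^{-m}-m$. The two theorems therefore match.

**Corollary 1.** For every $n\ge3$ and $\varepsilon\in(0,1)$,
$$\lim_{\eta\to0}\frac{\ln L^\star(n,\eta,\varepsilon)}{\ln(1/\eta)}=\Big\lfloor\frac{n-1}2\Big\rfloor .$$

**Remark 1.** Fix $n$, $|\mathsf A|$ and a small action gap $\Delta$, and let $\beta$ grow. RASQL can beat every deterministic policy of period up to $e^{(m-o(1))\beta\Delta}$ by almost the whole range of $J$. In no model does it beat all those of period up to $e^{(m+o(1))\beta\Delta}$ by a fixed amount. By the last claim of Theorem 2, general deterministic memory has the same worst-case exponent as a clock.

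**Remark 2.** The factor $1/2$ has an informal explanation. A policy of period $L$ plays a given action pattern either never or with frequency at least $1/L$. A rare pattern that only helps can be played too often, and one that only hurts can be omitted. A long period is forced when the pattern helps in one part of the state space and hurts in another. Both parts must then be large enough to recognize it.

## V. Periodic policies by sampling

The policy in Theorem 1 is selected using the model. A learner can instead sample a schedule from $\pi$ once and then repeat it.

**Theorem 3.** Suppose there are at most $n$ joint states and $\pi$ is $\eta$-soft. Draw $d_t(z)\sim\pi(\cdot\mid z)$ independently for all $z$ and $0\le t<L$, and let $\sigma$ be the resulting periodic policy. Then
$$|\mathbb E J(\sigma)-J(\pi)|\le(2n)^{n+4}(\eta^nL)^{-1/2}.$$

*Proof.* See Appendix B. ∎

Thus a period of order $\eta^{-n}$ suffices without the model, however slowly the system mixes. Remark 3 below shows that order $\eta^{-(n-1)}$ is necessary.

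## VI. Example

### A. POMDP model

Put $\alpha=\eta^m$ and $1-\gamma=\Delta\alpha^2$. The states are two counters $b_0,\dots,b_{m-1}$ and $g_0,\dots,g_{m-1}$, and an absorbing state $\dagger$. The system starts at $b_0$.

Action $0$ resets the current counter, and action $1$ advances it. Playing $1$ in the last position *completes* the counter, with the following effect.

- From $b_{m-1}$, the system moves to $g_0$ with probability $\alpha$ and to $b_0$ otherwise.
- From $g_{m-1}$, it moves to $\dagger$ with probability $\Delta^2\alpha$ and to $g_0$ otherwise.

The reward is
$$r(s,a)=(1-\Delta)\,\mathbb 1\{s\in\{g_0,\dots,g_{m-1}\}\}+\Delta\,\mathbb 1\{a=0\}.$$

### B. Proof of Theorem 2

*The RASQL policy.* Under a behavior policy of full support, the chain has a limiting law that charges both actions, as [1] requires. There is one agent state, so (2) gives $Q_\mu(0)-Q_\mu(1)=\Delta$. Hence $\pi_\mu$ plays $1$ with probability $\eta$.

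The mean time to complete a counter is $\sum_{j=1}^m\eta^{-j}\le2/\alpha$. The normalized discounted time in the first counter is therefore at most $(1-\gamma)2/\alpha^2=2\Delta$.

Entering $\dagger$ at a given step requires the last $m$ actions to be ones, so it has probability at most $\Delta^2\alpha^2$. The normalized discounted time in $\dagger$ is thus at most $\Delta^2\alpha^2/(1-\gamma)=\Delta$. It follows that $J(\pi_\mu)\ge(1-\Delta)(1-3\Delta)\ge1-4\Delta$.

*Deterministic policies.* There is one observation, so each policy or controller in part 2 plays a fixed, eventually periodic sequence. Its preperiod and period sum to at most $L$.

If the periodic tail has no run of $m$ ones, there are at most $L$ completions. The second counter is then reached with probability at most $L\alpha$.

Otherwise, any $L+m$ consecutive steps contain such a run. The expected time in the second counter is then at most $(L+m)/(\Delta^2\alpha)$.

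In both cases the normalized discounted time in the second counter is at most $(L+m)\alpha/\Delta$, which proves part 2. ∎

For instance, take $21$ states, $\eta=0.1$ and $\Delta=0.05$. RASQL earns at least $0.8$, while every deterministic policy of period at most $2\cdot10^7$ earns less than $0.1$. The horizon is very long, and the truncation bound in Section I shows that it must be at least comparable to the period.

**Remark 3.** Each half of the example is a POMDP by itself. Take one counter of length $n-1$, an absorbing state, and $1-\gamma=\Delta\eta^{n-1}$. In the first model, a completion causes absorption, and only the absorbing state pays $1$. In the second, a completion causes absorption with probability $\Delta^2$, and only the counter pays $1$.

By the estimates above, playing $1$ with probability $\eta$ earns at least $1-2\Delta$ in both models. Suppose $L+n\le\Delta^2\eta^{-(n-1)}$. A sequence of period $L$ without a run of $n-1$ ones earns $0$ in the first model, and one with such a run earns at most $\Delta$ in the second. So any random choice of such a schedule, made without knowing the model, earns at most $(1+\Delta)/2$ in expectation in one of them.

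## VII. Conclusions

The advantage of the stochastic policies produced by regularized Q-learning extends to deterministic competitors of period $\eta^{-\lfloor(n-1)/2\rfloor+o(1)}$, and no further.

The result is sharp in the exponent of $\eta$ for fixed $n$ and $\varepsilon$. We do not determine the best dependence on $\varepsilon$, the best constant in $n$, or whether the factor $\eta^{-\delta}$ is needed. The example is tuned to the temperature, so it measures the largest possible advantage. Theorem 1 shows that a good periodic policy exists, but PASQL need not find it.

## Appendix

### A. Reduction and two moment bounds

Below, $C$ denotes a constant that may change from line to line. It depends only on $n$, $\delta$ and the moment order in use.

*a) Sources.* A *source* with parameter $\eta$ is a random letter $d$ with finitely many values. Each value carries a stochastic matrix $P_d$ on a set $\mathsf X$ with $|\mathsf X|\le n$, and a reward vector $r_d\in[0,1]^{\mathsf X}$. We require that:

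- $P=\mathbb EP_d$ is irreducible;
- $P_d\le P/\eta$;
- some column is positive in every $P_d$.

The *value* of the source is $J=\nu r$, where $\nu P=\nu$ and $r=\mathbb Er_d$.

For a word $w=d_0\cdots d_{L-1}$, put
$$P_w=P_{d_0}\cdots P_{d_{L-1}},\qquad r_w=\sum_{t<L}P_{d_0}\cdots P_{d_{t-1}}r_{d_t}.$$
The positive column ensures a unique $L$-periodic sequence of distributions with $\nu_{t+1}=\nu_tP_{d_t}$. Define
$$J(w)=\frac1L\sum_{t<L}\nu_tr_{d_t}=\frac{\nu_0r_w}{L}.$$

An $\eta$-soft policy $\pi$ defines a source. Let $\mathsf X$ be the joint states reachable under $\pi$, and draw a decision rule with $d(z)\sim\pi(\cdot\mid z)$ independently over $z$. Let $P_d^\circ$ and $r_d$ be its joint-state transition matrix and reward, and set
$$P_d(x,y)=\gamma P_d^\circ(x,y)+(1-\gamma)\rho(y).$$
The value of this source is $J(\pi)$. With indices modulo $L$,
$$\nu_t=(1-\gamma)\sum_{j\ge0}\gamma^j\rho P^\circ_{d_{t-j}}\cdots P^\circ_{d_{t-1}}.$$
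So $J(w)$ is the average performance of the $L$ periodic policies given by the rotations of $w$. In particular, one of them earns at least $J(w)$.

*b) Mass at a single time.* Call substochastic matrices $M_0,M_1,\dots$ *admissible* if they are independent, have a common mean $M$, and satisfy $M_t\le M/\eta$. Some of them may be deterministic. For such matrices,
$$\|M_t(x,y)\|_k\le\theta M(x,y),\qquad\theta:=\eta^{-(1-1/k)}.$$

**Lemma 3.** Let $(M_t)$ be admissible $l\times l$ matrices, and let $b,\bar u\ge0$ satisfy $\bar u=\bar uM+b$. Assume either that $M$ has spectral radius less than one, or that $M$ is stochastic and irreducible and $b=0$. Let $0\le u_0\le\bar u$ be deterministic, and let $u_{t+1}=u_tM_t+b$. Then, for $k\ge1$,
$$\|u_t(x)\|_k\le(kl)^l\,\theta^{\,l-1}\,\bar u(x).$$

*Proof.* By monotonicity, take $u_0=\bar u$. For $t<0$, set $M_t=M$ and $u_t=\bar u$. Order the states so that $\bar u(x_1)\ge\dots\ge\bar u(x_l)$. We prove by induction on $j$ that
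$$\|u_t(x_j)\|_k\le\Lambda_j\bar u(x_j)\quad\text{for all }t,\qquad \Lambda_j=(kl)^j\theta^{j-1}.$$
In the stochastic case, the claim for $j=1$ follows from conservation of mass. In all other cases, put $\mathsf U=\{x_j,\dots,x_l\}$. Then $M_{\mathsf U}$ has spectral radius less than one.

The inflow to $y\in\mathsf U$ at time $s$ is
$$f_s(y)=b(y)+\sum_{i<j}u_{s-1}(x_i)M_{s-1}(x_i,y).$$
Let $\bar f$ be its mean. By independence and induction, $\|f_s(y)\|_k\le\Lambda\bar f(y)$, where $\Lambda=\Lambda_j/(kl)$.

The total mass in $\mathsf U$ at time $t$ is
$$F_t=\sum_{s\le t}a_s,\qquad a_s=f_s(M_s)_{\mathsf U}\cdots(M_{t-1})_{\mathsf U}\mathbf 1 .$$
Substochasticity gives $\sum_{s'\le s}a_{s'}\le F_s$. Telescoping the $k$-th powers of these partial sums, as in the Garsia–Neveu lemma [15], gives $F_t^k\le k\sum_{s\le t}a_sF_s^{k-1}$.

The pair $(f_s,F_s)$ is independent of $M_s,M_{s+1},\dots$. Hölder's inequality therefore yields
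$$\mathbb EF_t^k\le k\Lambda\,\max_{s\le t}\|F_s\|_k^{k-1}\;\bar f(I-M_{\mathsf U})^{-1}\mathbf 1 .$$
The last factor equals $\bar u(\mathsf U)\le l\,\bar u(x_j)$. Maximizing over $t$ up to any finite time gives $\|F_t\|_k\le\Lambda_j\bar u(x_j)$. Since $u_t(x_j)\le F_t$, the induction is complete. ∎

*c) Flow over an interval.*

**Lemma 4.** Let $P_0,\dots,P_{\ell-1}$ be admissible stochastic matrices with mean $P$, on at most $4n$ states. Put $P_t=P$ for $t\ge\ell$. Let $\mathsf U$ be a set that the $P$-chain leaves almost surely, let $i\notin\mathsf U$, and fix a target set disjoint from $\mathsf U$.

Start a particle at $i$ at time $t$, and stop it at the first later time at which it is outside $\mathsf U$. Let $q_t$ be the probability, given the matrices, that it stops in the target, and let $q=\mathbb Eq_t$. Then, for $k\ge2$,
$$\Big\|\sum_{t<\ell}q_t\Big\|_k\le C\big(\ell+\eta^{-|\mathsf U|-1}\big)\,q .$$

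*Proof.* Put $l=|\mathsf U|+1$. Launch one particle at each time $t<\ell$. Let $u_t$ be the mass of unstopped particles on $\mathsf U\cup\{i\}$, given the matrices. Let $\bar u(x)$ be the expected number of visits to $x$ by one $P$-particle before it stops.

For an edge $e=(x,y)$, put $\phi_e=\bar u(x)P(x,y)$, and ignore edges with $\phi_e=0$. Let $N_e$ be the expected number of traversals of $e$ by all particles, given the matrices. Then $\mathbb EN_e=\ell\phi_e$. Define
$$\Gamma_t=\max_{e=(x,y)}\frac{u_t(x)P_t(x,y)}{\phi_e},\qquad \Sigma=\sum_e\frac{N_e}{\phi_e}.$$
We have $\sum_{t<\ell}\Gamma_t\le \Sigma$. Summing $N_e$ over the edges into the target gives $\sum_{t<\ell}q_t\le \Sigma q$.

Apply Lemma 3 to the matrices restricted to $\mathsf U\cup\{i\}$, with column $i$ set to zero and $b=\delta_i$. It gives $\|\Gamma_t\|_k\le C\theta^l$, and so
$$\|\max_{t<\ell}\Gamma_t\|_k\le C\ell^{1/k}\eta^{-l(1-1/k)}\le C(\ell+\eta^{-l}). \tag{3}$$

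Fix $e$. Let $g(x)$ be the expected number of traversals of $e$ by a $P$-particle started at $x$, and put
$$\omega(x,y)=\mathbb 1\{(x,y)=e\}+g(y)\mathbb 1\{y\in\mathsf U\}-g(x).$$
Then $\sum_yP(x,y)\omega(x,y)=0$. Also, $\omega(x,y)$ is at most the expected number of traversals made before stopping or returning to $x$, given the first step $x\to y$.

Decomposing a trajectory at its visits to $x$ gives $\bar u(x)\sum_yP(x,y)\omega(x,y)^+\le\phi_e$. Since $\omega(x,\cdot)$ has mean zero, the same sum with $|\omega|$ is at most $2\phi_e$.

The Doob martingale of $N_e$ has increments $\sum_{x,y}u_t(x)P_t(x,y)\omega(x,y)$, which are thus at most $2l\phi_e\Gamma_t$ in absolute value. Burkholder's inequality [16] bounds the $L^k$ norm of a centered martingale by a constant times that of its square function. Summing over $e$, and using $\sum_t\Gamma_t^2\le \Sigma\max_t\Gamma_t$, we get
$$\|\Sigma\|_k\le C\ell+C\|\max_t\Gamma_t\|_k^{1/2}\|\Sigma\|_k^{1/2}.$$
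Together with (3), this gives $\|\Sigma\|_k\le C(\ell+\eta^{-l})$. ∎

### B. Proof of Theorem 3

We show that, for every source and an i.i.d. word $w$ of length $L$,
$$\mathbb E|J(w)-J|\le(2n)^{n+4}(\eta^nL)^{-1/2}. \tag{4}$$
All rotations of $w$ have the same law, so (4) implies the theorem.

Put $u_t^x=\nu(x)\delta_xP_{d_0}\cdots P_{d_{t-1}}$ and
$$\mathcal E(w)=\frac1L\sum_x\Bigg[\Big|\sum_{t<L}u_t^x(r_{d_t}-r)\Big|+\sum_{\Phi(y,y')>0}\frac{\big|\sum_{t<L}u^x_t(y)(P_{d_t}-P)(y,y')\big|}{\Phi(y,y')}\Bigg].$$
Each sum over $t$ is a martingale. Orthogonality of increments and Lemma 3 with $k=2$ give
$$\mathbb E\mathcal E(w)\le2n^3(2n)^n(\eta^nL)^{-1/2}.$$

Let $\bar\nu=L^{-1}\sum_{t<L}\nu_t$, and let $\bar{\mathcal E}$ be the average of $\mathcal E$ over the rotations of $w$. By Markov's inequality, at least half of the times $t$ satisfy $\nu_t\le2n\bar\nu$. Rotation changes neither $\bar\nu$ nor $J(w)$. So we may assume that $\nu_0\le2n\bar\nu$ and $\mathcal E:=\mathcal E(w)\le2\bar{\mathcal E}$.

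Let $F=\max_x\bar\nu(x)/\nu(x)$. Then $\nu_t=\sum_xf_xu_t^x$, with coefficients $f_x=\nu_0(x)/\nu(x)\le2nF$. For $g\ge0$ and $h$ as in Lemma 2, the identity $\sum_{t<L}(\nu_{t+1}-\nu_t)h=0$ gives
$$\bar\nu g-\nu g=\frac1L\sum_{y,y'}\sum_{t<L}\nu_t(y)(P_{d_t}-P)(y,y')\,\big(h(y')-h(y)\big).$$
By Lemma 2 and (1), $|h(y')-h(y)|\le\nu g/\Phi(y,y')$.

Taking $g$ to be the indicator of a state gives $F\le1+2nF\mathcal E$. Taking $g=r$ and adding the reward term gives $|J(w)-J|\le2nF\mathcal E$.

If $\mathcal E\le1/(4n)$, then $F\le2$ and $|J(w)-J|\le4n\mathcal E$. Otherwise this bound is trivial. Hence $|J(w)-J|\le8n\bar{\mathcal E}$, and (4) follows. ∎

### C. Proof of Theorem 1

We first find a small collection of words whose uniform mixture is nearly as good as the source. We then apply (4) with those words as letters. Assume $\delta\le1$.

*a) Choice of time scale.* Let $A_0$ be a large absolute constant, and put
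$$B_j=\lceil\eta^{-m}\rceil\,\lceil A_0\eta^{-\delta}\rceil^j,\qquad 0\le j\le n.$$
For each $j$, choose $\mathsf V\subsetneq\mathsf X$ to maximize $B_j^{|\mathsf V|}\det(I-P)_{\mathsf V}$. Two of these $n+1$ maximizers have the same size. So one set $\mathsf V$ is a maximizer at two scales $\tau<B$, and
$$\eta^{-m}\le B\le C\eta^{-m-n\delta},\qquad\tau\le\eta^\delta B .$$

Call the states of $\mathsf R=\mathsf X\setminus\mathsf V$ *wells*, and let $G$ and $p$ be as in Lemma 1. Maximality at scale $\tau$ gives $G(y,y)\le\tau$. The strong Markov property gives $G(x,y)G(y,y')\le G(y,y)G(x,y')$. Also, $G^{j+1}=\sum_t\binom{t+j}{j}(P_{\mathsf V})^t$. Therefore, for every $j$,
$$G^2\le n\tau G,\qquad (P_{\mathsf V})^B\le j!\,(n\eta^\delta)^j\,G. \tag{5}$$

A *block* is a word of i.i.d. letters whose length is uniform on $\{2B,\dots,3B-1\}$. Let $K=\mathbb EP_w$ for a block $w$. Let $\tilde P=n^{-1}\sum_{a=1}^nP_{w_a}$ for $n$ independent blocks. Steps b)–e) prove the key estimate
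$$\mathbb E D(\tilde P)\le C\eta^{-\delta}D(K). \tag{6}$$

*b) A lower bound on $D(K)$.* An eigenvalue $\lambda$ of $P$ gives the eigenvalue $\chi=B^{-1}\sum_{\ell=2B}^{3B-1}\lambda^\ell$ of $K$. Put $\zeta=B(1-\lambda)$, so that $\operatorname{Re}\zeta\ge0$. There are three cases.

- If $|\zeta|\ge4$, summing the geometric series gives $|\chi|\le1/2$.
- If $|\zeta|\le1/6$, then $\operatorname{Re}\lambda^j\ge1/2$ for $j\le3B$. Writing $1-\lambda^\ell=(1-\lambda)\sum_{j<\ell}\lambda^j$ gives $|1-\chi|\ge|\zeta|$.
- On the compact set between these, $\chi$ tends uniformly to $\int_2^3e^{-\zeta t}dt$ as $B\to\infty$. This integral has modulus less than one there.

So, for $A_0$ large, $|1-\chi|\ge C^{-1}|\zeta|/|1+\zeta|$ in all cases. Now use Lemma 1, the expansion $\det(I+B(I-P))=\sum_{\mathsf U}B^{|\mathsf U|}\det(I-P)_{\mathsf U}$, and maximality at scale $B$. They give
$$D(K)\ge\frac{B^{|\mathsf X|-1}D(P)}{C\det(I+B(I-P))}\ge C^{-1}B^{|\mathsf R|-1}\sum_{s\in\mathsf R}W_s(p). \tag{7}$$

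*c) Reduction to excursions.* Condition on the block lengths. A *schedule* is a concatenation of at most $n$ of the blocks $w_1,\dots,w_n$, with repetition allowed, followed by the matrix $P$ forever. An *excursion* is a path from a well to the next visit to a well.

For distinct wells $i,j$, consider the probability, given a schedule, that an excursion started at $i$ at time $t$ ends at $j$. Let $\kappa(i,j)$ be the sum of these probabilities over all schedules and all $t$ before the end of the concatenation. We claim that
$$D(\tilde P)\le C\sum_{s\in\mathsf R}W_s(\kappa). \tag{8}$$

Let $H(x,\cdot)$ be the hitting distribution of $\mathsf R$ under $P$, with $H(i,i)=1$ for wells. Put $\Pi=(\tilde P+H)/2$, and let $\Pi'$ be its trace on $\mathsf R$. Every row of $\Pi$ puts mass at least $1/2$ on $\mathsf R$. So Lemma 1 gives
$$D(\tilde P)\le2^nD(\Pi)\le2^{n+1}\sum_{s\in\mathsf R}W_s(\Pi)\le2^{n+1}\sum_{s\in\mathsf R}W_s(\Pi').$$

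The row sums of $\Pi_{\mathsf V}$ are at most $1/2$. Erasing the loops of a path through $\mathsf V$ therefore costs a factor of at most $2$ per remaining vertex. Only the last step of such a path can use $H$. Hence, for $i\ne j$,
$$\Pi'(i,j)\le C\sum_{l=1}^n(\tilde P^lH)(i,j).$$

Each term on the right is an average, over schedules, of the probability of a passage from $i$ to $j$. Such a passage contains, in order, excursions along some simple path of wells from $i$ to $j$. By the strong Markov property,
$$\Pi'(i,j)\le C\sum_{\text{simple paths } i\to j}\ \prod_{e\text{ in the path}}\min\{1,\kappa(e)\}.$$
Substitute this into $W_s(\Pi')$ and expand. In each term, the union of the paths contains a spanning tree directed toward $s$. Dropping the other factors, which are at most one, proves (8).

*d) Moments of the excursion flows.* Put $\psi(i,j)=\nu(i)\kappa(i,j)/B$. Cut every schedule into segments of length $B$. Blocks have length at least $2B$, so two consecutive segments never use the same position of the same block twice. Their matrices are therefore admissible. An excursion is *short* if it ends by the end of the segment after the one in which it starts, and *long* otherwise.

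**Long excursions.** Their contribution to $\kappa(i,j)$ has $L^k$ norm at most $Cp(i,j)$, for every $k$.

To see this, restrict the matrices to $\mathsf V$. By Lemma 3 with $b=\delta_x$, their product over any subinterval of a segment has $(x,y)$ entry of $L^k$ norm at most $C\eta^{-n}G(x,y)$. For a whole segment, combine this with (5) and the inequality $\mathbb E\xi^k\le(\mathbb E\xi)^{1/2}(\mathbb E\xi^{2k-1})^{1/2}$ for $\xi\ge0$. The bound improves to $C_\Lambda\eta^\Lambda G(x,y)$ for every $\Lambda>0$.

Now split a long excursion at the segment boundaries, treating the deterministic tail of the schedule after segment $3n+1$ as one piece. There are at most $C$ pieces. In every $L^k$ norm:

- the first piece is at most $C\eta^{-n-1}P_{i\mathsf V}G$;
- the last piece is at most $CB\eta^{-n-1}GP_{\mathsf Vj}$;
- the pieces between them are whole segments, and there is at least one.

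Apply Hölder's inequality, which needs no independence. Then use $G^2\le nBG$, and sum over the at most $CB$ starting times. The total is at most
$$C_\Lambda\,\eta^{\Lambda-2n-2}B^{C}\,P_{i\mathsf V}GP_{\mathsf Vj}.$$
Since $B$ is bounded by a constant times a fixed power of $1/\eta$, this is at most $Cp(i,j)$ for large $\Lambda$.

**The hub.** If $|\mathsf X|\le m$, Lemma 4 with $\mathsf U=\mathsf V$ handles all short excursions and gives $\|\psi(i,j)\|_k\le C\nu(i)p(i,j)$. Estimate (13) below then follows from Hölder's inequality. So assume $|\mathsf X|>m$.

Insert the undirected edges $\{x,y\}$ one at a time, in decreasing order of $\max\{\Phi(x,y),\Phi(y,x)\}$. Stop when a connected component with more than $m$ states first appears. Call it the *hub* $\mathsf O$, and let $\varphi>0$ be the weight of the last edge. Call the components just before the last insertion *cells*.

Each cell has at most $m$ states, and $\Phi(x,y)\le\varphi$ between different cells. Since $n\le2m+2$, at most $m+1$ states lie outside the hub. Within the hub, $c\ge\varphi/n$.

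For a well $i$, define
$$a_i=\min\Big\{\varphi,\ \max_{x\in\mathsf O}c(i,x)\Big\},\qquad a_*=\max_ia_i .$$
Thus $a_i=\varphi$ for $i\in\mathsf O$. By (1) and the triangle inequality for $1/c$, for $x\in\mathsf O$,
$$c(i,x)\ge a_i/C,\qquad c(i,j)\ge\min\{a_i,a_j\}/C,\qquad c(i,x)\le Ca_i\ \text{ if } i\notin\mathsf O. \tag{9}$$

Call an excursion *crossing* if it both leaves its initial cell and meets the hub, endpoints included. Write $\psi=\psi^0+\psi^1$, where $\psi^1$ is the contribution of the short crossing excursions. Call a well *isolated* if it is the only well outside the hub. We claim that, for every $k$ and some $k_0=k_0(n,\delta)>1$,
$$\|\psi^0(i,j)\|_k\le C\,c(i,j), \tag{10}$$
$$\|\psi^1(i,j)\|_k\le C\,a_i\quad\text{if } i \text{ is not isolated}, \tag{11}$$
$$\|\psi^1(i,j)\|_{k_0}\le C\eta^{-\delta}\,a_ia_j/a_* . \tag{12}$$
In each case we apply Lemma 4 to every pair of consecutive segments, with $\ell=2B$. When $|\mathsf U|+1\le m$, its bound is $CBq$.

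*Proof of (10).* Long excursions were treated above. For those that stay in the cell of $i$, take $\mathsf U$ to be the non-wells of that cell. For those that avoid the hub, take $\mathsf U=\mathsf V\setminus\mathsf O$. In the latter case both $i$ and $j$ are outside the hub. So $|\mathsf U|+1\le m$ in both cases, and $\nu(i)q\le\nu(i)p(i,j)\le c(i,j)$.

*Proof of (11).* If $i\in\mathsf O$, take $\mathsf U$ to be the non-wells of its cell, with the complement of the cell as target. Then $\nu(i)q$ is at most the stationary flow out of the cell, which is at most $n^2\varphi=n^2a_i$.

If $i\notin\mathsf O$, take $\mathsf U=\mathsf V\setminus\mathsf O$ with target $\mathsf O$. Then $\nu(i)q\le\sum_{x\in\mathsf O}c(i,x)\le Ca_i$. Moreover, $|\mathsf U|+1\le m$ unless $i$ is isolated.

*Proof of (12).* Let $f(i,j)$ be $\nu(i)$ times the $P$-probability of a crossing excursion from $i$ to $j$. We first show that $f(i,j)\le Ca_ia_j/a_*$.

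The bounds on $\nu(i)q$ just given show that $f(i,j)\le Ca_i$ for every $i$, which suffices if $j\in\mathsf O$. If $i\in\mathsf O$ and $j\notin\mathsf O$, then $a_i=a_*$ and $f(i,j)\le c(i,j)\le Ca_j$.

If neither is in the hub, the excursion first enters it at some $x\in\mathsf O\cap\mathsf V$, and the total flow of such entries is at most $Ca_i$. From $x$, it ends at $j$ with probability
$$H(x,j)=\frac{\nu(x)\,\mathbb P_x(\text{enter }\mathsf R\text{ at }j\text{ before returning to }x)}{\nu(x)\,\mathbb P_x(\text{enter }\mathsf R\text{ before returning to }x)}\le\frac{c(x,j)}{\max_{i'\in\mathsf R}c(x,i')}\le\frac{Ca_j}{a_*},$$
by (9). This proves the bound on $f$.

Admissibility gives $\|\psi^1(i,j)\|_1\le Cf(i,j)$. Next, add two flags to the state, recording whether the cell has been left and whether the hub has been met. Lemma 4 for this enlarged chain gives $\|\psi^1(i,j)\|_2\le C\eta^{-4n}f(i,j)$. Interpolating with $k_0$ close to one proves (12).

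*e) Each tree needs (12) at most once.* We show that, for every well $s$,
$$\mathbb EW_s(\kappa)\le C\eta^{-\delta}B^{|\mathsf R|-1}W_s(p). \tag{13}$$

Fix a tree $T$ on $\mathsf R$ directed toward $s$, and expand $\prod_{i\ne s}(\psi^0+\psi^1)(i,T(i))$. Consider one term, and let $\mathsf I$ be the set of wells whose factor is $\psi^1$. Deleting their outgoing edges splits $T$ into subtrees, rooted at $s$ and at the members of $\mathsf I$.

Hölder's inequality lets us use (12) for one factor, and (10) or (11) for all the others. Choose a well $i_*$ with $a_{i_*}=a_*$, taking $i_*=s$ if possible. By (9), $a_i\le Cc(i,i_*)$ for every well $i$.

*Case (i): $i_*$ lies in the subtree of $s$.* Use (12) for the isolated member of $\mathsf I$, if there is one, and (11) for the rest. The factors indexed by $\mathsf I$ contribute at most
$$C\eta^{-\delta}\prod_{i\in\mathsf I}c(i,i_*).$$
The edges $\{i,i_*\}$, $i\in\mathsf I$, join the subtrees into a spanning tree.

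*Case (ii): $i_*$ lies in the subtree of some $i_1\in\mathsf I$.* Then $a_s<a_*$, so $s$ is outside the hub and no member of $\mathsf I$ is isolated. Some deleted edge ends at a vertex $j$ in the subtree of $s$. Use (12) for that edge and (11) for the rest. Since $a_{i_1}\le a_*$, the contribution is at most
$$C\eta^{-\delta}\,\frac{a_j}{a_*}\prod_{i\in\mathsf I}a_i\le C\eta^{-\delta}\,c(j,i_*)\prod_{i\in\mathsf I\setminus\{i_1\}}c(i,i_*).$$
The edges appearing on the right again join the subtrees into a spanning tree.

In both cases, (10) bounds the remaining factors by their capacities. The expectation of the term is thus at most $C\eta^{-\delta}$ times the product of $c$ over an undirected spanning tree of $\mathsf R$. Part 2 of Lemma 2 gives (13). Combining (7), (8) and (13) proves (6).

*f) Completing the proof.* Draw $N$ independent blocks. Let $\hat P$, $\hat r$ and $\hat\ell$ be the averages of their matrices $P_w$, rewards $r_w$ and lengths. Let $\hat\nu$ be the stationary distribution of $\hat P$. Playing these blocks uniformly at random has value
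$$\hat J=\frac{\hat\nu\hat r}{\hat\ell}=\frac{\mathcal N}{\mathcal D},\qquad \mathcal N=\sum_xW_x(\hat P)\hat r(x),\qquad \mathcal D=\hat\ell\,D(\hat P)>0 .$$

Every tree term of $\mathcal N$ or $\mathcal D$ is a product of $|\mathsf X|$ averages. Expanding it assigns a uniformly random block to each factor. With probability at least $1-n^2/N$, the assigned blocks are distinct, and the expectation then factorizes. An assignment with repetitions uses at most $n$ blocks, so its expected contribution to $\mathcal D$ is at most $3B\,n^n\,\mathbb ED(\tilde P)$.

Let $\bar\ell$ be the mean block length. We have $W_x(K)=D(K)\nu(x)$ and $\nu\,\mathbb Er_w=\bar\ell J$. Using (6), we obtain
$$\mathbb E\mathcal N\ge(1-n^2/N)\,\bar\ell D(K)J,\qquad \mathbb E\mathcal D\le(1+C\eta^{-\delta}/N)\,\bar\ell D(K).$$
For $N=\lceil C\eta^{-\delta}/\varepsilon\rceil$, this gives $\mathbb E[\mathcal N-(J-\varepsilon/2)\mathcal D]\ge0$. So some realization has $\hat J\ge J-\varepsilon/2$. Fix it.

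Treat its $N$ blocks as equally likely letters, with rewards $r_w/(3B)$, and restrict to the unique recurrent class of $\hat P$. This is a source with parameter $1/N$. Draw $L'$ of its letters, and let $w$ be their concatenation.

By (4), the reward per block of $w$ differs from $\hat\nu\hat r$ by at most $CB(N^n/L')^{1/2}$ in expectation. Its average block length is at least $2B$, and differs from $\hat\ell$ by at most $B/\sqrt{L'}$ in expectation. Hence
$$\mathbb E|J(w)-\hat J|\le C(N^n/L')^{1/2}.$$

For $L'=\lceil CN^n/\varepsilon^2\rceil$, some concatenation has $J(w)\ge J-\varepsilon$. One of its rotations is a deterministic policy with at least this performance. Its period is at most
$$3BL'\le C\varepsilon^{-(n+2)}\eta^{-m-2n\delta}.$$
Replacing $\delta$ by $\delta/(2n)$ proves the theorem. ∎
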